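# On the number of Euclidean projections needed for the intrinsic projection on hyperbolic space forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergmann, Ferreira, Németh and Zhu showed that the intrinsic projection onto certain convex subsets of the hyperboloid is the normalized Euclidean projection onto the cone that they span. For general sets they reduced it to a scalar equation involving Euclidean projections. This paper determines how far these two reductions can be improved. The closed formula holds at every point only for convex subsets of geodesics through the apex of the hyperboloid, and for convex cones with vertex at the apex, possibly truncated by a ball centered there. For an arbitrary closed convex set, accessible only through exact Euclidean projections onto its closed cone, the worst-case number of projections is found up to absolute constants. Consider curvature $-1$, accuracy $\varepsilon\le 1/2$ and points within distance $R$ of the apex, and put $\ell=\log(1/\varepsilon)$ and $D=\log(2+1/R)$. The number has order $1+\ell/D$ in every dimension $n\ge3$, and order $\log(2+\ell/D)+\sqrt{\min\{R,\ell\}}$ in the plane. The upper bounds are attained by deterministic methods that return feasible points. The lower bounds hold for randomized methods, and already for polytopes.

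## 1. Introduction

A projected method on a Riemannian manifold is practical only if the intrinsic projection onto the constraint set can be computed. The analyses of the gradient projection method on hyperbolic space forms [3] and on Hadamard manifolds [6] use one such projection per iteration, but explicit formulas are rare. Euclidean projections onto convex cones are much better understood, so it is natural to use them as a subroutine. On the sphere one call is enough: the intrinsic projection is the normalized Euclidean projection onto the spanned cone, whenever the latter is nonzero [1, 7].

Bergmann, Ferreira, Németh and Zhu [3] studied the corresponding question in the hyperboloid model and found it considerably harder. They proved the normalization formula for certain simplicial and circular cones [3, Examples 1–3]. For general sets they derived, through their Lorentz projection, a scalar equation whose evaluation costs one Euclidean projection [3, Corollary 15]. They neither characterized the sets for which the formula holds nor bounded the cost of solving the equation.

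The closest Euclidean result we know is due to Becker, Fadili and Ochs [2]. They reduce the proximal mapping in a positive definite rank-one modification of a metric to a scalar equation. They solve it by bisection, or by a semismooth Newton method that is locally superlinear for tame functions. The Lorentz form is a rank-one modification too, but it is indefinite. Other reductions between oracles appear in [10, 11]. The lower bounds for hyperbolic optimization in [4, 5, 12] count evaluations of an objective function, rather than projections.

In this paper we first classify the sets for which the normalization formula holds at every point. The examples of [3] turn out to be close to exhaustive. We then determine how many Euclidean projections are needed in general. The set is accessed only through exact Euclidean projections onto its closed cone, at adaptively chosen points, and all other computation is free. Suppose that the curvature is $-\kappa$, that the point to be projected lies within distance $R$ of the apex, and that the required accuracy satisfies $\sqrt\kappa\,\varepsilon\le1/2$. With $\ell=\log(1/(\sqrt\kappa\,\varepsilon))$ and $D=\log(2+1/(\sqrt\kappa R))$, the worst-case number of projections is, up to absolute constants,

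$$
1+\frac{\ell}{D}\quad\text{if } n\ge3,\qquad\qquad \log\Big(2+\frac{\ell}{D}\Big)+\sqrt{\min\{\sqrt\kappa R,\ell\}}\quad\text{if } n=2 .
$$

Thus the cost is at most logarithmic in the accuracy, uniformly in the dimension and in the positions of the point and the set. For $n\ge3$, no method converges superlinearly in the worst case. In the plane, for fixed $R$, the optimal deterministic order of convergence is exactly two. Without a bound on $R$, the planar cost is of order $\sqrt\ell$.

The paper is organized as follows. Section 2 gives the optimality conditions and the query model. Section 3 contains the classification. Sections 4 and 5 prove the upper and the lower bounds, which are combined in Theorem 13. Section 6 offers concluding remarks.

### 1.1. Notation

The Euclidean inner product and norm are $x\cdot y$ and $|x|$. The canonical vectors are $e^1,e^2,\dots$, and $\mathbb B$ is the open unit ball of $\mathbb R^n$. For $x\in\mathbb R^n$ we set $\hat x:=(x,1)\in\mathbb R^{n+1}$. The Euclidean projection onto a closed convex set $X$ is $\Pi_X$, and the normal cone at $x\in X$ is

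$$\mathcal N_X(x):=\{a:\ a\cdot(z-x)\le0\ \text{ for all } z\in X\}.$$

Constants implied by $O$, $\Omega$ and $\Theta$ are absolute, except that those in $O_R$ may depend on $R$.

## 2. Basic results about the $\kappa$-hyperbolic space forms

In this section we write both projections in the same coordinates and define the quantity to be studied. Let $\langle p,q\rangle:=p_1q_1+\dots+p_nq_n-p_{n+1}q_{n+1}$ and

$$\mathbb H^n_\kappa:=\{p:\ \langle p,p\rangle=-1/\kappa,\ p_{n+1}>0\},\qquad d_\kappa(p,q):=\kappa^{-1/2}\operatorname{arcosh}(-\kappa\langle p,q\rangle).$$

The *apex* is $o:=e^{n+1}/\sqrt\kappa$. Throughout, $C\subseteq\mathbb H^n_\kappa$ is nonempty, closed and geodesically convex. The *intrinsic projection* $P_C(p)$ is the unique point of $C$ nearest to $p$, and $K$ is the closure of the cone spanned by $C$. Dilation by $\sqrt\kappa$ maps $\mathbb H^n_\kappa$ onto $\mathbb H^n_1$, multiplies distances by $\sqrt\kappa$ and preserves $K$. *We therefore take $\kappa=1$ from now on* and write $d:=d_1$.

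We use Klein coordinates, identifying $x\in\mathbb B$ with $\hat x/\sqrt{1-|x|^2}$. Then $o=0$, geodesics are chords, $|x|=\tanh d(o,x)$, and

$$\cosh d(x,z)=\frac{1-x\cdot z}{\sqrt{(1-|x|^2)(1-|z|^2)}},\qquad d(x,z)\ge|x-z|. \tag{2.1}$$

Let $X$ be the closure of $C$ in $\mathbb R^n$. It is compact and convex, $X\cap\mathbb B=C$, and $K=\{\mu\hat x:\mu\ge0,\ x\in X\}$. For $p\in\mathbb B$ and $|x|\le1$ define

$$A(x):=1-|x|^2,\qquad B(x):=1-p\cdot x,\qquad \Lambda(x):=A(x)/B(x).$$

Since $2B(x)-A(x)=1-|p|^2+|x-p|^2$, we have

$$0\le\Lambda(x)<2,\qquad |x-p|^2\le 2B(x). \tag{2.2}$$

The next lemma restates the standard optimality conditions; compare [3, Lemma 10 and Theorem 14].

**Lemma 1.** *The following statements hold.*

(i) *For $x\in X$ and $\mu>0$, we have $\Pi_K(y)=\mu\hat x$ if and only if $y=\mu\hat x+\mu(a,-a\cdot x)$ for some $a\in\mathcal N_X(x)$.*

(ii) *For $x\in C$, we have $P_C(p)=x$ if and only if $\Lambda(x)p-x\in\mathcal N_X(x)$.*

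(iii) *If $x=P_C(p)$ and $z\in C$, then $\cosh^2d(x,z)\le \dfrac{A(x)}{B(x)^2}\,\dfrac{B(z)^2}{A(z)}$.*

*Proof.* *Item (i):* The equality $\Pi_K(y)=\mu\hat x$ means that $w:=y-\mu\hat x$ satisfies $w\cdot\hat x=0$ and $w\cdot\hat z\le0$ for all $z\in X$. The first condition gives $w=\mu(a,-a\cdot x)$. The second then reads $a\in\mathcal N_X(x)$.

*Item (ii):* By (2.1), $P_C(p)$ maximizes $\sqrt A/B$ on $C$. Hence $x=P_C(p)$ if and only if $x$ maximizes the concave function $\sqrt A-(\sqrt{A(x)}/B(x))B$ on $C$. The gradient of this function at $x$ is $(\Lambda(x)p-x)/\sqrt{A(x)}$.

*Item (iii):* The inequality $(\Lambda(x)p-x)\cdot(z-x)\le0$ is the same as $1-x\cdot z\le\Lambda(x)B(z)$. Substitute it into (2.1). ∎

**Definition 1.** A *method* knows $p$ and $\varepsilon$, but not $C$. It makes *queries*, that is, evaluations of $\Pi_K$ at adaptively chosen points of $\mathbb R^{n+1}$. It *succeeds* if it returns a point within distance $\varepsilon$ of $P_C(p)$.

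For $0<R\le\infty$, let $T^{\det}_n(R,\varepsilon)$ be the least $T$ such that a deterministic method with at most $T$ queries succeeds for every $C$ and every $p$ with $d(o,p)\le R$. Define $T_n(R,\varepsilon)$ in the same way for randomized methods that succeed with probability at least $2/3$ on every such instance.

Clearly $1\le T_n\le T_n^{\det}$, because two distant singletons cannot be told apart without a query. We always assume $0<\varepsilon\le1/2$, and we put

$$\ell:=\log(1/\varepsilon),\quad D:=\log(2+1/R),\quad m:=\min\{R,\ell\},\quad \rho:=\min\{R,1\},\quad \delta:=2^{-10}\varepsilon^4 .$$

## 3. Intrinsic projection by a single Euclidean projection

In this section we find all sets for which the spherical formula remains valid.

**Theorem 2.** *The following statements are equivalent.*

(i) *For every point $p$ of the hyperboloid, $P_C(p)$ is a positive multiple of $\Pi_K(p)$.*

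(ii) *Either $C$ lies in a geodesic through $o$, or $X=\{x\in\Gamma:|x|\le t\}$ for a closed convex cone $\Gamma\subseteq\mathbb R^n$ and some $0<t\le1$.*

*Proof.* Let $x\in C$ and $p\in\mathbb B$. In Lemma 1(i) with $y=\hat p$, necessarily $\mu=(1+p\cdot x)/(1+|x|^2)$. Hence $P_C(p)=x$, respectively $\Pi_K(\hat p)$ is a positive multiple of $\hat x$, exactly when $\mathcal N_X(x)$ contains

$$(1-|x|^2)p-(1-p\cdot x)x,\qquad\text{respectively}\qquad(1+|x|^2)p-(1+p\cdot x)x .$$

These vectors coincide if $x=0$. If $x\ne0$, split $v:=p-x$ into parts $v_\parallel$ and $v_\perp$ parallel and orthogonal to $x$. The two vectors are then $v_\parallel+(1-|x|^2)v_\perp$ and $v_\parallel+(1+|x|^2)v_\perp$, and $v$ ranges over a neighborhood of $0$.

Therefore (i) holds if and only if, for all $x\in C\setminus\{0\}$, the cone $\mathcal N_X(x)$ is mapped onto itself by the linear map that fixes $x$ and multiplies $x^\perp$ by $(1+|x|^2)/(1-|x|^2)$. Iterating this map and its inverse, and using that $\mathcal N_X(x)$ is a closed convex cone, we see that (i) is equivalent to

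$$a\in\mathcal N_X(x)\ \Longrightarrow\ a_\parallel,\,a_\perp\in\mathcal N_X(x),\qquad\text{for all } x\in C\setminus\{0\}. \tag{3.1}$$

Assume (ii). If $C$ lies in a line through $0$, then $x^\perp\subseteq\mathcal N_X(x)$. In the other case $\mathcal N_X(x)$ is the sum of $\mathcal N_\Gamma(x)\subseteq x^\perp$ and the normal cone of the ball, which lies in $\mathbb Rx$. In both cases (3.1) holds.

Assume (3.1). Fix $z\in C\setminus\{0\}$ and consider the vector field $Y(x):=z-(z\cdot x)x/|x|^2$. For $x\in C\setminus\{0\}$ and $a\in\mathcal N_X(x)$ we have $a\cdot Y(x)=a_\perp\cdot(z-x)\le0$. We now use Nagumo's invariance argument [8]. Let $\gamma$ be a trajectory of $Y$ that starts in $C\setminus\{0\}$. Its norm is constant. While $\gamma$ is close to $X$, the point $x:=\Pi_X(\gamma)$ lies in $C\setminus\{0\}$, and

$$\tfrac12\big(|\gamma-x|^2\big)'=(\gamma-x)\cdot Y(\gamma)\le(\gamma-x)\cdot(Y(\gamma)-Y(x)).$$

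Since $Y$ is locally Lipschitz, Gronwall's inequality shows that $\gamma$ stays in $C$. The trajectory starting at $x$ converges to $|x|z/|z|$, unless $x$ is a negative multiple of $z$.

Suppose that $C$ lies in no line through $0$. Passing through a third direction removes the exception, so $|x|z/|z|\in C$ for all $x,z\in C\setminus\{0\}$. The point of least norm of $X$ is unique, so it must be $0$. Thus (ii) holds, with $\Gamma$ the closed cone generated by $C$ and $t:=\sup_{x\in C}|x|$. ∎

**Remark 1.** Examples 1 and 2 of [3] have $t=1$ and polyhedral $\Gamma$, and Example 3 has $\Gamma=\mathbb R^n$. The theorem also gives $T_1^{\det}=1$.

## 4. Computing the intrinsic projection by several Euclidean projections

In this section we prove the upper bounds. Fix $p$ and put

$$h:=|p|\le\rho,\qquad x^*:=P_C(p),\qquad A^*:=A(x^*),\qquad B^*:=B(x^*),\qquad\lambda^*:=\Lambda(x^*)\in(0,2).$$

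For $\lambda\ge0$ define $x(\lambda):=\Pi_X(\lambda p)$, $a(\lambda):=\lambda p-x(\lambda)$ and

$$f(\lambda):=\lambda B(x(\lambda))-A(x(\lambda))=\lambda-1-a(\lambda)\cdot x(\lambda). \tag{4.1}$$

By Lemma 1(ii), $x(\lambda^*)=x^*$ and $f(\lambda^*)=0$. The curves $x$ and $a$ are $h$-Lipschitz, and almost everywhere

$$a\cdot x'=0,\qquad |x'|^2\le p\cdot x',\qquad f'=B(x)+\lambda\,p\cdot x'. \tag{4.2}$$

The first relation holds because $t\mapsto a(\lambda)\cdot x(t)$ is maximal at $t=\lambda$. The second is the firm nonexpansiveness of $\Pi_X$. The third follows by differentiating (4.1) and using the first. In particular, $f$ is strictly increasing.

### 4.1. A method for every dimension

To *probe* $s\in[0,2]$ means to query $y_s:=(sp,2-s)$. Up to scaling, these are the points that occur in the scalar equation of [3, Corollary 15].

**Lemma 3.** *Probing $s$ determines the sign of $s-\lambda^*$. If $|s-\lambda^*|\le1/4$, it also yields a number $\lambda\in[0,2s]$ and the point $x(\lambda)$, where $\lambda-\lambda^*$ has the sign of $s-\lambda^*$ and $|\lambda-\lambda^*|\le8|s-\lambda^*|$. Probing $0$ yields $x(0)$.*

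*Proof.* Let $\mu=\mu(s)$ be the last coordinate of $\Pi_K(y_s)$. It is $\sqrt2$-Lipschitz in $s$. If $\mu>0$, then Lemma 1(i) and (4.1) give

$$\Pi_K(y_s)=\mu\,\hat x(\lambda),\qquad 2/\mu=2+f(\lambda),\qquad\text{where }\lambda:=s/\mu. \tag{4.3}$$

Hence $\mu(s)=1$ implies $s=\lambda^*$. Conversely, Lemma 1(i) and $f(\lambda^*)=0$ give $\mu(\lambda^*)=1$.

Since $y_0\cdot\hat x=2$ on $X$, we have $\mu(0)>0$, and then $\mu(0)>1$ by (4.3). Moreover, $\mu(2)$ is either $0$ or $2p\cdot x/(1+|x|^2)$ for some $x\in X$, so $\mu(2)<1$. Thus $1-\mu(s)$ has the sign of $s-\lambda^*$. By (4.3), so does $\lambda-\lambda^*$ when $\mu>0$. Finally, $|s-\lambda^*|\le1/4$ gives $\mu>1/2$ and

$$|\lambda-\lambda^*|=|s-\lambda^*\mu|/\mu\le2(1+2\sqrt2)|s-\lambda^*|\le 8|s-\lambda^*|.\qquad∎$$

Near the boundary of $\mathbb B$, a small Euclidean error can be a large intrinsic error. The next lemma avoids this loss by combining two answers, as in primal recovery for Lagrangian relaxation.

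**Lemma 4.** *Suppose that an interval $[s_1,s_2]\subseteq[0,2]$ of length at most $\delta$ is known to contain $\lambda^*$. Then two queries yield a point of $C$ within distance $\varepsilon$ of $x^*$.*

*Proof.* If $s_2\le\varepsilon^2/16$, return $z:=x(0)$. Put $v:=x^*-z$. The optimality of $z$ and of $x^*$ gives $|v|^2\le x^*\cdot v\le\lambda^*p\cdot v$. By (2.2),

$$(1-\lambda^*)\,x^*\cdot v\le\lambda^*(p-x^*)\cdot v\le\lambda^*\sqrt{2B^*}\sqrt{x^*\cdot v}.$$

Hence $x^*\cdot v\le8(\lambda^*)^2B^*=8\lambda^*A^*$. Since $A(z)\ge A^*$, formula (2.1) gives $\cosh d(x^*,z)\le1+8\lambda^*$. Thus $d(x^*,z)\le4\sqrt{\lambda^*}\le\varepsilon$.

Otherwise, probe $s_1$ and $s_2$. Lemma 3 yields $\lambda_1\le\lambda^*\le\lambda_2$ with $\lambda_2-\lambda_1\le8\delta$ and $\lambda_1\ge\varepsilon^2/32$. Hence $\lambda_2\le(1+\varepsilon^2/4)\lambda_1$. Write $A_i,B_i$ for the values of $A,B$ at $x(\lambda_i)$, and let a bar denote an average over $i=1,2$ with common weights. Since $f(\lambda_1)\le0\le f(\lambda_2)$, the weights can be chosen so that $\bar A=\bar\lambda\bar B$. Return the corresponding average $\bar x$ of the points $x(\lambda_i)$. It satisfies $B(\bar x)=\bar B$ and $A(\bar x)\ge\bar A>0$, so $\bar x\in C$.

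The point $x(\lambda_i)$ maximizes $A-2\lambda_iB$ on $X$. Thus $A^*-2\lambda_iB^*\le A_i-2\lambda_1B_i$, and averaging gives $A^*\le2\bar\lambda B^*-(2\lambda_1-\bar\lambda)\bar B$. Divide by $(B^*)^2$ and maximize the right side over $1/B^*$, to obtain

$$\frac{A^*}{(B^*)^2}\le\frac{\bar\lambda^2}{(2\lambda_1-\bar\lambda)\bar B}=\frac{\bar\lambda}{2\lambda_1-\bar\lambda}\,\frac{\bar A}{\bar B^2}.$$

By Lemma 1(iii), $\cosh^2d(x^*,\bar x)\le(1+\varepsilon^2/4)/(1-\varepsilon^2/4)\le1+\varepsilon^2$. Therefore $d(x^*,\bar x)\le\varepsilon$. ∎

**Theorem 5.** *For all $n$ and $R$, we have $T_n^{\det}(R,\varepsilon)\le4\log_2(1/\varepsilon)+14$ and $T_n^{\det}(R,\varepsilon)=O(1+\ell/D)$.*

*Proof.* Bisect $[0,2]$ with $\lceil\log_2(2/\delta)\rceil$ probes and apply Lemma 4. This gives the first bound, and also the second when $R\ge48^{-2}$.

For smaller $R$, the gradient $(\Lambda p-2x)/B$ of $\Lambda$ has norm at most $6$ on the unit ball. Suppose that $\lambda^*$ is known to lie in an interval of length $t\le1/4$. Probing its midpoint yields $\lambda$ with $|\Lambda(x(\lambda))-\lambda^*|\le6h\cdot4t$. This locates $\lambda^*$ in an interval of length $48ht\le\sqrt R\,t$. After three bisections, $O(1+\ell/D)$ such steps reach length $\delta$, and Lemma 4 applies. ∎

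### 4.2. A faster method for the plane

Let $n=2$. If $p=0$, probing $0$ gives $x^*$. Otherwise, rotate so that $p=(0,h)$ with $h>0$. Put $r:=|a(\lambda^*)|$. By (4.1),

$$|\lambda^*-1|\le r\le3 .$$

Along a planar convex curve, the change of $f$ is governed by two increments: that of the position and that of the slope. A query, in general outside the family $y_s$, can be chosen to weight them as $f$ does. This gives a Newton step that requires no smoothness of $C$.

**Lemma 6.** *There is an absolute constant $c\ge9$ with the following property. Let $0\le\lambda_0<\lambda^*$ and $0<\eta\le1/(2c)$ satisfy $h(\lambda^*-\lambda_0)\le\eta r$, and put $I:=[\lambda_0,\lambda^*]$. Then:*

(i) *Almost everywhere on $I$, we have $B^*\le f'\le cB^*\min\{e^{2R},r^{-2}\}$.*

(ii) *Given $\eta$, $\lambda_0$ and $x(\lambda_0)$, one query yields $\lambda_1\in I$ and $x(\lambda_1)$ with $|f(\lambda_1)|\le c\eta|f(\lambda_0)|$.*

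*Proof.* We write $\approx$ for equality up to a factor $1+O(\eta)$. The implied constants do not depend on $c$, which is chosen large at the end. On $I$ we have $|a|\approx r$.

Suppose that $x_1(\lambda)=0$ for some $\lambda\in I$. Then $a(\lambda)$ is parallel to $p$, and $tp-x(\lambda)$ is a positive multiple of $a(\lambda)$ for every $t\in I$. So $x\equiv x^*$ and $f'=B^*$ on $I$. This case is recognized by $x_1(\lambda_0)=0$, and we take $\lambda_1:=\Lambda(x(\lambda_0))=\lambda^*$.

By symmetry we may now assume that $x_1>0$ on $I$. Write $a=x_1(-1,\sigma)$ and $\omega:=\sqrt{1+\sigma^2}$, so that $\lambda h=x_2+x_1\sigma$. Differentiating and using (4.2), we get

$$x_1'=\sigma x_2',\qquad h=\omega^2x_2'+x_1\sigma',\qquad x_2'\ge0,\qquad\sigma'\ge0. \tag{4.4}$$

Hence $|x_1'|/x_1$ and $\sigma'/\omega$ are at most $h/|a|$. Let a subscript $0$ denote the value at $\lambda_0$, and let $\Delta$ denote the increment from $\lambda_0$. On $I$ it follows that

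$$x_1\approx x_{1,0},\qquad\omega\approx\omega_0,\qquad\Delta\sigma=O(\eta\omega_0),\qquad\omega_0\Delta x_2=O(\eta). \tag{4.5}$$

*Item (i):* We have $f'=B+\lambda hx_2'$, where $B=1-hx_2$ is nonincreasing and $0\le x_2'\le\omega^{-2}$. Thus $B^*\le f'\le B^*+O(\omega(\lambda^*)^{-2})$. By (2.2), $\omega(\lambda^*)^{-2}=(x_1^*)^2/r^2\le2B^*/r^2$. Also $\omega(\lambda^*)^{-2}\le1\le e^{2R}B^*$, because $B^*\ge1-\tanh R$. Since $r\le3$, the claim follows.

*Item (ii):* We first linearize $f$. Integrating (4.2) and (4.4) gives

$$\Delta f=B_0\Delta\lambda+\lambda_0h\Delta x_2+O(h\Delta\lambda\,\Delta x_2),\qquad h\Delta\lambda\approx\omega_0^2\Delta x_2+x_{1,0}\Delta\sigma .$$

Put $G:=B_0\omega_0^2+\lambda_0h^2=1+B_0\sigma_0^2+hx_{1,0}\sigma_0$. Since $x_{1,0}^2\le2B_0$, we have $G\ge1/2$. As $h\Delta\lambda=O(\eta)$, we conclude that

$$h\Delta f\approx G\,\Delta x_2+B_0x_{1,0}\,\Delta\sigma. \tag{4.6}$$

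Next we describe the queries whose answer lies over a given point $x(\lambda)$. Let $u:=\hat x$ and $w:=(-1,\sigma,x_1-\sigma x_2)$, so that $w=(a,-a\cdot x)/x_1$. These vectors are orthogonal, with $1\le|u|\le\sqrt2$ and $\omega\le|w|\le\sqrt2\,\omega$. Moreover,

$$u'=x_2'\,(\sigma,1,0),\quad w'=\sigma'\,(0,1,-x_2),\quad u\times(\sigma,1,0)=w,\quad(0,1,-x_2)\times w=u .$$

Put $q:=w_0\times u_0$. Integrating and using (4.5), we obtain $|\Delta u|=O(\eta)$, $|\Delta w|=O(\eta)|w_0|$ and

$$q\cdot u\approx|w_0|^2\Delta x_2,\qquad q\cdot w\approx|u_0|^2\Delta\sigma .$$

Use the orthonormal basis obtained by normalizing $(u_0,q,w_0)$. In this basis, $u$ and $w$ are positive multiples of vectors $(1,\xi,-\zeta)$ and $(-\tilde\zeta,\tilde\xi,1)$, where

$$\xi\approx\frac{|w_0|}{|u_0|^2}\Delta x_2,\qquad\tilde\xi\approx\frac{|u_0|}{|w_0|^2}\Delta\sigma .$$

Both numbers are nonnegative and $O(\eta)$. The normal cone inequalities $w_0\cdot u\le0$ and $w\cdot u_0\le0$ give $\zeta,\tilde\zeta\ge0$. Orthogonality gives $\zeta+\tilde\zeta=\xi\tilde\xi$.

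The positive numbers $\alpha:=G|u_0|^2/|w_0|$ and $\beta:=B_0x_{1,0}|w_0|^2/|u_0|$ are known. Define a continuous function $\Psi$ on $I$ by

$$\frac{\alpha+\beta\tilde\zeta}{1-\zeta\tilde\zeta}\,(1,\xi,-\zeta)+\frac{\beta+\alpha\zeta}{1-\zeta\tilde\zeta}\,(-\tilde\zeta,\tilde\xi,1)=(\alpha,\Psi,\beta). \tag{4.7}$$

Since $\zeta\tilde\xi=O(\eta^2)\xi$ and $\tilde\zeta\xi=O(\eta^2)\tilde\xi$, we have $\Psi\approx\alpha\xi+\beta\tilde\xi$. By (4.6), there is an absolute constant $c_1$ such that $|\Psi-h\Delta f|\le c_1\eta\,h\Delta f$ on $I$.

Query the vector $(\alpha,t,\beta)$, where $t:=(1-c_1\eta)h|f(\lambda_0)|$. Because $\Psi(\lambda_0)=0\le t\le\Psi(\lambda^*)$, some $\lambda_1\in I$ has $\Psi(\lambda_1)=t$. By (4.7) and Lemma 1(i), the answer is a positive multiple of $u(\lambda_1)$, and the residual is a positive multiple of $w(\lambda_1)$. They reveal $x(\lambda_1)$ and $\sigma(\lambda_1)$, and hence $\lambda_1$. Finally,

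$$|f(\lambda_1)|=|f(\lambda_0)|-\Delta f(\lambda_1)\le\Big(1-\frac{1-c_1\eta}{1+c_1\eta}\Big)|f(\lambda_0)|\le2c_1\eta|f(\lambda_0)|.\qquad∎$$

To state the method, set

$$\eta:=\frac{\sqrt\rho\,e^{-\sqrt m}}{2c},\qquad\chi:=c\min\{e^{2R},4\delta^{-2}\}.$$

> **Algorithm 1.** Intrinsic projection in the hyperbolic plane.
>
> 1. Form the grid of those points of $[0,2]$ that are multiples of $1/4$ or equal to $1\pm\frac\delta2\big(1+\frac{\eta}{8\rho}\big)^j$ for an integer $j\ge0$. By binary search with probes, find consecutive grid points $s\le\lambda^*\le s'$. If $[s,s']\subseteq[1-\delta/2,1+\delta/2]$, apply Lemma 4 and **stop**.
> 2. Probe $s$ to obtain $\lambda_0\le\lambda^*$ and $x(\lambda_0)$. Set $k=0$.
> 3. If $f(\lambda_k)=0$, return $x(\lambda_k)$ and **stop**. Otherwise put $\eta_k:=\chi\eta f(\lambda_k)/f(\lambda_0)$. If $\eta_k\le\rho\delta/3$, apply Lemma 4 to $[\lambda_k,\lambda_k+\delta]\cap[0,2]$ and **stop**.
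> 4. Obtain $\lambda_{k+1}$ from $\lambda_k$ by Lemma 6(ii) with parameter $\min\{\eta,\eta_k\}$. Increase $k$ by one and go to Step 3.

**Theorem 7.** *Algorithm 1 succeeds with $O(\log(2+\ell/D)+\sqrt m)$ queries. Moreover, for fixed finite $R$, we have $T_2^{\det}(R,\varepsilon)\le\log_2\ell+O_R(1)$.*

*Proof.* By concavity of the logarithm,

$$\log\Big(1+\frac{\eta}{8\rho}\Big)\ge\frac{e^{-\sqrt m}}{16c}\log(1+\rho^{-1/2})=\Omega(e^{-\sqrt m}D).$$

So the grid has $O(e^{\sqrt m}(1+\ell/D))$ points, and Step 1 respects the stated bound. If the algorithm does not stop there, then $r\ge|\lambda^*-1|\ge\delta/2$ and

$$0\le\lambda^*-s\le\min\Big\{\frac14,\ \frac{\eta}{8\rho}|\lambda^*-1|\Big\}. \tag{4.8}$$

Lemma 3 gives $\rho(\lambda^*-\lambda_0)\le\eta r$. By Lemma 6(i), the values of $f'$ on $[\lambda_0,\lambda^*]$ differ by a factor of at most $\chi$. Hence

$$\rho(\lambda^*-\lambda_k)\le\min\{\eta,\eta_k\}\,r .$$

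This justifies Steps 3 and 4, and Lemma 6(ii) gives $\eta_{k+1}\le c\min\{\eta,\eta_k\}\,\eta_k$.

Since $\log\chi=O(1+m)$ and $c\eta\le e^{-\sqrt m}/2$, we reach $\eta_k\le\eta$ in $O(1+\sqrt m)$ steps. From then on $c\eta_k\le\sqrt\rho/2$ and $c\eta_{k+1}\le(c\eta_k)^2$. So the algorithm stops within $\log_2(1+\ell/D)+O(1)$ further steps. This proves the first claim.

For the second claim take $\chi:=ce^{2R}$, so that no lower bound on $r$ is needed. It suffices to obtain (4.8) with $O_R(1)$ queries. By (4.2), $e^{-2R}\le f'\le4$ on $[0,2]$. Three bisections certify either $|\lambda^*-1|\le1/4$ or $|\lambda^*-1|\ge1/4$. In the first case, probing $1$ yields $\lambda\in[0,2]$ with $|f(\lambda)|\le32|\lambda^*-1|$. This locates $\lambda^*$ in an interval of length $e^{2R}|f(\lambda)|\le32e^{2R}|\lambda^*-1|$. In the second case, $[0,2]$ already satisfies this length bound. Another $O_R(1)$ bisections give (4.8). ∎

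## 5. Lower bounds on the number of Euclidean projections

In this section we show that Theorems 5 and 7 are optimal. We use nested families of instances, in the tradition of Nemirovski and Yudin [9], and Yao's averaging argument [13].

Consider words over $\{0,1,2\}$ of length at most $N$. The *children* of $\nu$ are $\nu0,\nu1,\nu2$, and the *leaves* are the words of length $N$. Fix $p$, and suppose that a set with cone $K_\tau$ is attached to each leaf $\tau$. A vector $y$ *tests* $\nu$ if $\Pi_{K_\tau}(y)$ is not the same for all leaves $\tau$ that extend $\nu$.

**Lemma 8.** *Assume that*

(a) *the intrinsic projections of $p$ onto the $3^N$ sets are at mutual distances greater than $2\varepsilon$;*

(b) *no vector tests all three children of a word.*

*Then a deterministic method needs at least $N$ queries on these instances, and a randomized method needs at least $N/6$.*

*Proof.* Choose a letter $j(\nu,y)$ such that $y$ does not test the corresponding child of $\nu$. Against a deterministic method, append $j(\nu,y)$ to the current word $\nu$ at each query $y$. After fewer than $N$ queries, at least three leaves agree with all the answers, so the method fails on one of them.

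For a randomized method with $T$ queries, draw a leaf uniformly and fix the internal randomness of the method. At each query $y$, reveal further letters of the leaf one at a time. Stop when the new letter equals $j(\nu,y)$, where $\nu$ is the prefix preceding it, or when the leaf is complete. The revealed prefix determines all answers so far, and the other letters remain independent and uniform.

Each query reveals at most three letters in expectation. So the whole leaf is revealed with probability at most $3T/N$. If it is not revealed, (a) bounds the conditional probability of success by $1/3$. Hence $2/3\le1/3+(2/3)(3T/N)$, that is, $T\ge N/6$. ∎

We now build the sets by repeatedly cutting off a vertex. Let $n\in\{2,3\}$, write $z=(\xi,\zeta)\in\mathbb R^{n-1}\times\mathbb R$, and put $Q:=[-1/10,1/10]^n$. The number $\gamma>0$ is always at most a sufficiently small absolute constant.

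Suppose that we are given positive scales $r_k,b_k$ with $r_0,b_0\le\gamma$. Suppose also that each word $\nu$ carries a point $z_\nu=(\xi_\nu,\zeta_\nu)$ and a slope $s_\nu\in\mathbb R^{n-1}$, with $z_\varnothing=0$ and $\|s_\varnothing\|_1\le1$. For each word $\nu$ of length $k<N$ and each child $\nu'$, we require

$$\begin{gathered}\|\xi_{\nu'}-\xi_\nu\|_\infty\le r_k,\qquad 2r_kb_k\le\zeta_{\nu'}-\zeta_\nu-s_\nu\cdot(\xi_{\nu'}-\xi_\nu)\le4r_kb_k,\\ \|s_{\nu'}-s_\nu\|_1+b_{k+1}\le b_k/2,\qquad r_{k+1}\le r_k/20 .\end{gathered} \tag{5.1}$$

In particular $\|s_\nu\|_1\le2$, and $|z_\tau-z_\nu|=O(r_k)$ whenever $\tau$ extends $\nu$. For $\nu$ of length $k$, define

$$\psi_\nu(\xi):=\zeta_\nu+s_\nu\cdot(\xi-\xi_\nu)+b_k\|\xi-\xi_\nu\|_\infty .$$

Let $\phi_\nu$ be the maximum of these functions over all prefixes of $\nu$, including $\nu$ itself.

Fix an invertible affine map $z\mapsto x$ that sends $Q$ into $\mathbb B$. Let $X_\nu$ be the image of $\{z\in Q:\zeta\ge\phi_\nu(\xi)\}$, and let $K_\nu$ be its cone. Each $X_\nu$ is a polytope with $O(N+1)$ facets. Let $a_s$ denote the gradient of $s\cdot\xi-\zeta$ with respect to $x$.

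**Lemma 9.** *Under (5.1), the following statements hold.*

(i) *For a leaf $\tau$, the image $x_\tau$ of $z_\tau$ lies in $X_\tau$, and $a_{s_\tau}\in\mathcal N_{X_\tau}(x_\tau)$.*

(ii) *If $y$ tests a word $\nu$ of length $k$, then $y\ne0$ and $y\in\operatorname{span}\{\hat x,(a_s,-a_s\cdot x)\}$, where $|s-s_\nu|\le b_k$ and $x$ is the image of a point $z$ with $|z-z_\nu|=O(r_k)$.*

*Proof.* Put $U_\nu:=\{\xi:\|\xi-\xi_\nu\|_\infty<9r_k\}$. For a child $\nu'$, conditions (5.1) give $U_{\nu'}\subseteq U_\nu$ and

$$\psi_{\nu'}-\psi_\nu\le\tfrac12b_k\big(9r_k-\|\xi-\xi_\nu\|_\infty\big)\ \text{ everywhere},\qquad\psi_{\nu'}-\psi_\nu\ge b_k\big(r_k-\tfrac{27}2r_{k+1}\big)>0\ \text{ on }U_{\nu'} .$$

By induction, $\phi_\nu=\psi_\nu$ on $U_\nu$, which proves (i). Furthermore, if $\tau$ extends $\nu$, then $0\le\phi_\tau-\phi_\nu\le5r_kb_k$, and $\phi_\tau=\phi_\nu$ outside $U_\nu$.

Let $y$ test $\nu$. Every leaf $\tau$ extending $\nu$ has $K_\tau\subseteq K_\nu$. If $\Pi_{K_\nu}(y)$ belonged to all these cones, it would be the projection onto each of them. Therefore $\Pi_{K_\nu}(y)=\mu\hat x$, with $\mu>0$ and $x\in X_\nu\setminus X_\tau$ for some such $\tau$.

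The corresponding point $z$ has $\xi\in U_\nu$ and $0\le\zeta-\psi_\nu(\xi)\le5r_kb_k$. So $|z-z_\nu|=O(r_k)$, and $z$ is interior to $Q$. Every normal to $X_\nu$ at $x$ is then a nonnegative multiple of some $a_s$ with $s\in\partial\psi_\nu(\xi)$. Lemma 1(i) gives (ii). ∎

### 5.1. Sets near the apex

Let $h:=\rho/2$, $p:=he^1$ and $x:=h(e^n+z)$. For $z\in Q$ we have $|x|\le0.6\rho\le\tanh R$. Thus $p$ and all the sets lie within distance $R$ of $o$. In these coordinates,

$$\Lambda=\frac{1-h^2|e^n+z|^2}{1-h^2\xi_1},\qquad\Lambda p-x=h(1+\zeta)\,(S(z),-1),\qquad\text{where } S(z):=\frac{\Lambda e^1-\xi}{1+\zeta}.$$

With $a:=\Lambda p-x$, let $E(z)$ be the plane spanned by $\hat x$ and

$$w(z):=(a,-a\cdot x)/h=\big(\Lambda e^1-e^n-z,\ (1-\Lambda)/h\big).$$

Let $M(z)$ be the orthogonal projector onto $E(z)^\perp$. The vectors $\hat x$ and $w$ are orthogonal and have norm at least $0.9$. Hence $S$, $M$ and their derivatives up to order two are $O(1)$ on $Q$, uniformly in $h$.

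For $j=1,2$, put $v_j(z):=e^j+S_j(z)e^n$ if $j<n$, and put $v_2(z):=e^2$ if $n=2$. Let $\partial_j$ denote the derivative at $z=0$ in the direction $v_j(0)$.

A query lies in $E(z)$ if its answer reveals the point $x$ together with the normal that certifies $x=P_C(p)$. The next lemma says that nearby planes $E(z)$ have no common line, even to first order. For $n=3$ both directions $v_j$ are tangent to the hyperbolic sphere centered at $p$, whereas for $n=2$ only one is. This is the source of the difference between the two dimensions.

**Lemma 10.** *For all $y\in\mathbb R^{n+1}$, we have $|M(0)y|+|(\partial_1M)y|+|(\partial_2M)y|=\Omega(h^3)\,|y|$.*

*Proof.* Since the $\partial_jM$ are bounded, it suffices to treat $y=\alpha\hat x+\beta w\in E(0)$. Differentiating the identity $M(z)(\alpha\hat x+\beta w(z))=0$ gives

$$-(\partial_jM)y=M(0)\big[\alpha'\,(v_j(0),0)+\beta\,\partial_j\Lambda\,(e^1,-1/h)\big],\qquad\alpha':=h\alpha-\beta .$$

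Put $g:=1-h^2\ge3/4$. Then $v_1(0)=e^1+ge^n$ and $\partial_1\Lambda=-gh^2$. Moreover, $\partial_2\Lambda$ equals $-2h^2$ for $n=2$, and $0$ for $n=3$.

The vector $q:=((1+h^2)e^1+ge^n,\,-hg)$ is orthogonal to $E(0)$, and $q\cdot(e^1,-1/h)=2$. Take the inner product of the displayed identity with $q$, except for $n=3$ and $j=2$, where we use $(e^2,0)\perp E(0)$. For $j=1$ the result is

$$(1+h^2+g^2)\alpha'-2g\,h^2\beta .$$

For $j=2$ it is $g\alpha'-4h^2\beta$ if $n=2$, and $\alpha'$ if $n=3$. In both dimensions, these two linear forms in $(\alpha',h^2\beta)$ have bounded coefficients and a determinant of modulus at least $3/2$. Hence

$$|(\partial_1M)y|+|(\partial_2M)y|=\Omega(|\alpha'|+h^2|\beta|)=\Omega(h^3)(|\alpha|+|\beta|).\qquad∎$$

**Proposition 11.** *For $n\ge3$ we have $T_n(R,\varepsilon)=\Omega(1+\ell/D)$. For $n=2$ we have $T_2(R,\varepsilon)=\Omega(\log(2+\ell/D))$ and $T_2^{\det}(R,\varepsilon)\ge\log_2(\ell/D)-O(1)$.*

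*Proof.* First let $n\in\{2,3\}$. Take $\gamma:=c_0h^3$ with a small absolute constant $c_0$, so that $\log(1/\gamma)=\Theta(D)$. Define

$$b_0:=\gamma,\qquad r_k:=\gamma b_k,\qquad t_k:=\begin{cases}r_k,&n=3,\\ r_kb_k,&n=2,\end{cases}\qquad b_{k+1}:=\gamma t_k .$$

For a word $\nu$ of length $k$, set

$$s_\nu:=S(z_\nu),\qquad z_{\nu0}:=z_\nu+2r_kb_ke^n,\qquad z_{\nu j}:=z_{\nu0}+t_kv_j(z_\nu)\quad(j=1,2).$$

The quantity in the second condition of (5.1) equals $2r_kb_k$ or $3r_kb_k$, and $\|s_{\nu j}-s_\nu\|_1=O(\gamma b_k)$. So (5.1) holds. By Lemmas 9(i) and 1(ii), the intrinsic projection of $p$ onto $X_\tau$ is $x_\tau$.

Consider two distinct leaves whose longest common prefix $\nu$ has length $k$. The three points $z_{\nu j}$ are at least $t_k$ apart, and the later displacements total $O(r_{k+1})=O(\gamma^2t_k)$. By (2.1), the two projections are at distance at least $ht_k/2>2b_N$. Thus condition (a) of Lemma 8 holds if $b_N\ge\varepsilon$.

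Suppose that a vector $y$, which we may normalize, tests all three children of $\nu$. For the child $\nu j$, the two spanning vectors in Lemma 9(ii) are orthogonal. After normalization, each is within $O(b_{k+1})$ of $E(z_{\nu j})$. Hence $|M(z_{\nu j})y|=O(\gamma t_k)$ for $j=0,1,2$. Taylor's formula gives

$$M(z_{\nu0})=M(0)+O(\gamma),\qquad\frac{M(z_{\nu j})-M(z_{\nu0})}{t_k}=\partial_jM+O(\gamma)\quad(j=1,2).$$

So the sum in Lemma 10 is $O(\gamma)=O(c_0h^3)$. This is impossible for small $c_0$, which proves condition (b).

For $n=3$ we have $b_N=\gamma^{2N+1}$, and for $n=2$ we have $b_N=\gamma^{3\cdot2^N-2}$. Apply Lemma 8 with the largest $N$ such that $b_N\ge\varepsilon$. When $\ell/D$ is bounded, use $T_n\ge1$ instead.

For $n>3$, place the three-dimensional instances in a coordinate subspace containing $o$. The projection onto each cone depends only on the component of the query in that subspace, so (a) and (b) persist. ∎

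### 5.2. Planar sets far from the apex

Far from the apex, the two geometries can be arranged so that the intrinsic projection almost finds a zero of $\phi_\tau$. A query, on the other hand, almost imposes a linear relation between abscissa and slope. This mismatch gives the remaining term.

**Proposition 12.** *We have $T_2(R,\varepsilon)=\Omega(\sqrt m)$.*

*Proof.* Let $\gamma$ be a small absolute constant and let $N\ge1$. Put $r_0=b_0:=\gamma$, $b_{k+1}:=\gamma b_k$ and $r_{k+1}:=\gamma r_kb_k$. Take $s_\varnothing:=1$, let $\zeta_\nu:=0$ for all words, and set

$$\xi_{\nu j}:=\xi_\nu-(2+j/2)\,r_kb_k,\qquad s_{\nu0}=s_{\nu2}:=s_\nu,\qquad s_{\nu1}:=s_\nu+b_k/4 .$$

Then $1\le s_\nu\le1+\gamma$, and (5.1) holds. Let $\theta:=r_N$, so that $\log(1/\theta)=O(N^2)$. Define

$$h:=\sqrt{1-\theta^4},\qquad p:=(0,h),\qquad x:=\big(\theta^4(\xi-1),\ h+\theta^5\zeta\big).$$

On $Q$, both $A$ and $B$ equal $\theta^4(1+O(\theta))$. Hence $p$ and all the sets lie within distance $5\log(1/\theta)$ of $o$.

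We first locate the projection $x=P_{X_\tau}(p)$, whose coordinates we denote by $(\xi,\zeta)$. We have $B\,(\Lambda p-x)=-(Bx_1,\ x_2-h+hx_1^2)$. Apply Lemma 1(ii) with the test point $x_\tau$, and divide by $\theta^{12}$. This gives

$$\theta^{-2}\zeta^2-O(\theta)|\zeta|\le\beta\,(\xi-\xi_\tau),\qquad\text{where }\beta:=\theta^{-4}B\,(1-\xi)\in[1/2,2].$$

On the other hand, $\zeta\ge\psi_\tau(\xi)\ge s_\tau(\xi-\xi_\tau)$, so $\xi-\xi_\tau\le|\zeta|$. It follows that $|\zeta|=O(\theta^2)$, and then that $|\xi-\xi_\tau|=O(\theta^2)$.

If two distinct leaves have a longest common prefix of length $k$, their abscissas $\xi_\tau$ differ by at least $r_kb_k/3\ge\theta/(3\gamma)$. So their projections are more than $2\theta^5$ apart. Condition (a) of Lemma 8 therefore holds if $\varepsilon\le\theta^5$.

Suppose that $y$ tests the three children of a word $\nu$ of length $k$. Here $a_s$ is proportional to $(\theta s,-1)$. By Lemma 9(ii), for each child $\nu j$ the nonzero vector $y$ is orthogonal to a vector

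$$\hat x\times(\theta s,\,-1,\,x_2-\theta sx_1)=\big(1+h^2+O(\theta^5),\ \ \theta s-hx_1+O(\theta^9),\ \ -x_1-h\theta s+O(\theta^6)\big),$$

where $\xi=\xi_{\nu j}+O(\gamma r_kb_k)$ and $s=s_{\nu j}+O(\gamma b_k)$. These three vectors are thus linearly dependent. The linear map

$$q\mapsto\Big(\frac{q_1}{1+h^2},\ -\frac{q_3+hq_2}{(1+h^2)\theta^4},\ \frac{q_2}\theta\Big)$$

sends each of them to $(1,\xi-1,s)+O(\theta^2)$. Hence the three rows $(1,\xi,s)$ have determinant $O(\theta^2)=O(\gamma^2r_k^2b_k^2)$. By the definition of the children, however, this determinant has modulus $(1/4+O(\gamma))r_kb_k^2$. This contradiction proves condition (b).

Lemma 8 now gives $T_2(R,\varepsilon)\ge N/6$ whenever $5\log(1/\theta)\le m$. For large $m$ this allows $N=\Omega(\sqrt m)$. For bounded $m$ we use $T_2\ge1$. ∎

### 5.3. The optimal number of projections

We can now state the main result.

**Theorem 13.** *Let $0<R\le\infty$ and $0<\varepsilon\le1/2$, and put $\ell=\log(1/\varepsilon)$ and $D=\log(2+1/R)$. In the model of Definition 1, both $T_n(R,\varepsilon)$ and $T_n^{\det}(R,\varepsilon)$ are*

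$$\Theta\Big(1+\frac\ell D\Big)\quad\text{for }n\ge3,\qquad\qquad\Theta\Big(\log\Big(2+\frac\ell D\Big)+\sqrt{\min\{R,\ell\}}\Big)\quad\text{for }n=2,$$

*with absolute constants. For fixed finite $R$, we have $T_2^{\det}(R,\varepsilon)=\log_2\ell+O_R(1)$. On $\mathbb H^n_\kappa$ the same statements hold with $R$ and $\varepsilon$ replaced by $\sqrt\kappa R$ and $\sqrt\kappa\,\varepsilon$.*

*Proof.* The upper bounds are Theorems 5 and 7. The lower bounds are Propositions 11 and 12. The last statement follows from the dilation in Section 2. ∎

**Remark 2.** The sets in Proposition 11 have $O(N)$ facets. Hence no fixed number of Euclidean projections computes $P_C(p)$ exactly, even for polygons and points in an arbitrarily small ball around $o$. Moreover, the constrained center of mass problem of [3, Section 5] with one data point is the projection problem. The lower bounds therefore apply to every method that approximates its solution and accesses $C$ only through $\Pi_K$.

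## 6. Conclusions

We have described the sets for which the intrinsic projection is always the normalized Euclidean projection, and found the optimal order of the number of Euclidean projections for general sets. For $n\ge3$, a search along the scalar equation of [3], followed by the rounding step of Lemma 4, is optimal up to a constant factor. In the plane, queries outside that family lead to a faster method, whose cost also has a matching lower bound.

The lower bounds concern black-box access in the fixed Euclidean structure of $\mathbb R^{n+1}$. They do not exclude formulas that use an explicit description of the set, such as the half-space formula of [3]. We have not determined the leading constant for $n\ge3$, nor the effect of errors in the Euclidean projections. It would also be useful to know how much of the cost can be shared between successive iterations of the gradient projection method.
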